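# Tight Query Bounds for Fixed Points within Kernel-based Gradual Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many weighted gradual semantics define acceptability degrees by equations $x_i=w_i/(1+\varphi_i(x))$, where the kernels $\varphi_i$ are continuous, monotonic and homogeneous. Oren, Yun, Libman, Baptista and Vesic proved that the solution is unique and is the limit of the natural iteration. If $L\ge1$ bounds every $\varphi_i(w)$, their argument gives relative accuracy $\varepsilon$ in $O(L\log(1/\varepsilon))$ steps. We sharpen this theorem by determining, up to absolute constants, how many evaluations of the kernels and their gradients are needed in the worst case over frameworks of all sizes. The answer depends on $L$, $\varepsilon$ and a smoothness parameter $\kappa\in[1,\infty]$. For fixed finite $\kappa$, which covers all compositions of sums, geometric means and $L^p$ norms with $p\le\kappa$, it is $\Theta(\log L+\log\log(1/\varepsilon))$, and a Newton method attains it. For unrestricted kernels it is $\Theta(L\log(1/\varepsilon))$, so the natural iteration is optimal. We also approximate the weighted h-categorizer semantics in an expected number of real operations that is almost linear in the size of the graph and polylogarithmic in $1/\varepsilon$.

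## 1 Introduction

A weighted gradual semantics evaluates an argumentation graph by giving each argument an acceptability degree. This degree depends on the initial weight of the argument and on the degrees of its attackers. When the graph has cycles the definition is circular, and a fixed point theorem is needed to make sense of it.

Pu et al. [1] proved such a theorem for the h-categorizer semantics, and Amgoud, Doder and Vesic [2] treated three weighted semantics. The core result of Oren et al. [3] covers every semantics built from *argumentation kernels*, a class developed further by Libman, Oren and Yun [4]. These proofs reach the fixed point by iterating the defining equations. The resulting bound on the number of steps is linear both in the maximal attack strength $L$ and in the number of digits required.

We ask how quickly the fixed point of [3] can be reached by any method. Our contribution has three parts. First, we grade kernels by an *order* $\kappa\in[1,\infty]$, where order $\infty$ is the whole class of [3]. For each fixed finite order we improve the dependence on both $L$ and the number of digits exponentially, with no dependence on the number of arguments. Second, we prove that our bound is optimal for all $\kappa$, all $L\ge1$ and all accuracies $\varepsilon\le1/10$, among query bounds that hold for frameworks of every size. This remains true for randomised algorithms. Third, we obtain an almost linear running time, in real arithmetic, for the weighted h-categorizer and its $L^p$ variants with fixed $p$.

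The h-categorizer iteration is the tree recursion of the monomer–dimer model. The correlation decay bounds of [5, 6] therefore give $O(\sqrt\Delta\log(\Delta/\varepsilon))$ iterations for maximal in-degree $\Delta$, whereas our method solves $O(\log\Delta+\log\log(1/\varepsilon))$ sparse linear systems. Chen, Li and Yannakakis [7] find fixed points of general max-norm contractions with few queries, but their bound grows with the dimension and their algorithm is not time-efficient. Newton's method has been analysed for positive polynomial systems [8] and quadratic vector equations [9], and lower bounds for general contractions with derivative information appear in [10]. Our upper bound needs no polynomial structure, and our lower bound holds inside the class of kernel-based maps.

Section 2 recalls the semantics and the theorem of [3]. Section 3 defines the order of a kernel and states our main result. Section 4 proves the upper bound and applies it to specific semantics, and Section 5 proves the lower bound. Section 6 concludes.

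## 2 Background

Inequalities, products, absolute values, exponentials and logarithms of vectors are taken componentwise. We write $\|\cdot\|$ for the max-norm and $\mathbf 1$ for the all-ones vector.

**Definition 2.1 (WAF).** A weighted argumentation framework consists of arguments $1,\dots,n$, an attack relation on them, and weights $w\in[0,1]^n$. The set of attackers of $i$ is $\mathrm{Att}(i)$.

**Definition 2.2 (Kernel [3]).** A kernel is a continuous function $\varphi:[0,\infty)^n\to[0,\infty)$ which is monotonic ($x\le y$ implies $\varphi(x)\le\varphi(y)$) and homogeneous ($\varphi(\tau x)=\tau\varphi(x)$ for $\tau\ge0$). Kernels $\varphi_1,\dots,\varphi_n$ and weights $w$ define the map
$$\Phi_w(x)_i=\frac{w_i}{1+\varphi_i(x)}.$$

In [3] the domain is $[0,1]^n$, which is equivalent by homogeneity. It is also enough to specify a kernel on $(0,\infty)^n$, because a nonnegative monotonic homogeneous function there extends continuously by $\varphi(x)=\inf_{\tau>0}\varphi(x+\tau\mathbf 1)$ (cf. [11]). Indeed, this infimum of continuous functions is upper semicontinuous. It is lower semicontinuous because $y\to x$ implies $y\ge(1-o(1))x$.

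**Theorem 2.3 ([3, Section 3]).** *The map $\Phi_w$ has a unique fixed point $x^*\in[0,1]^n$, and its iterates converge to $x^*$ from every point of $[0,1]^n$.*

The entries of $x^*$ are the acceptability degrees. An argument of weight $0$ has degree $0$, so we delete such arguments and restrict the kernels accordingly. From now on $w\in(0,1]^n$, and hence $x^*>0$.

**Example 2.4.** The three semantics of [2] arise as follows, with $\varphi_i=0$ for unattacked arguments.

- The weighted h-categorizer has $\varphi_i(x)=\sum_{j\in\mathrm{Att}(i)}x_j$.
- The weighted max-based semantics has $\varphi_i(x)=\max_{j\in\mathrm{Att}(i)}x_j$.
- With $c_i=|\mathrm{Att}(i)|$, the weighted card-based semantics has weights $w_i/(1+c_i)$ and $\varphi_i(x)=\frac1{c_i(1+c_i)}\sum_{j\in\mathrm{Att}(i)}x_j$.

The iteration can be slow. On the complete graph with self-attacks and unit weights, the h-categorizer iterates $x\mapsto1/(1+nx)$. The derivative at the fixed point has modulus $1-x^*=1-\Theta(n^{-1/2})$.

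## 3 Kernel-based Gradual Semantics of a Given Order

A nonzero kernel is positive on $(0,\infty)^n$. Where it is differentiable, put
$$P_j(x)=\frac{x_j\,\partial_j\varphi(x)}{\varphi(x)}.$$
By monotonicity and Euler's identity, $P(x)$ is a probability vector.

**Definition 3.1 (Order).** Let $1\le\kappa<\infty$. A nonzero kernel has *order $\kappa$* if it is $C^1$ on $(0,\infty)^n$ and, for all $x,y>0$,
$$\left(\frac{\varphi(y)}{\varphi(x)}\right)^{s}\le\sum_jP_j(x)\left(\frac{y_j}{x_j}\right)^{s}\qquad\text{for }s=\kappa\text{ and }s=-\kappa.\tag{1}$$
The zero kernel has every order, and every kernel has order $\infty$.

A *$(\kappa,L)$-instance* consists of any number $n$ of arguments, weights $w\in(0,1]^n$, and kernels of order $\kappa$ with $\varphi_i(w)\le L$ for all $i$. An algorithm is given $n,w,\kappa,L$ and $\varepsilon$. A *query* at $x>0$ returns all the values $\varphi_i(x)$, and all the gradients $\nabla\varphi_i(x)$ that exist. The algorithm must output an *$\varepsilon$-approximation*, meaning a vector $y>0$ with $\|\ln y-\ln x^*\|\le\varepsilon$.

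Our main result is the following.

**Theorem 3.2.** *Let $1\le\kappa\le\infty$, $L\ge1$ and $0<\varepsilon\le1/10$, and put*
$$\Lambda=\begin{cases}\kappa\ln(1+L/\kappa)&\text{if }\kappa\le L,\\[2pt] L\ln\bigl(1+\min\{\kappa/L,\,1/\varepsilon\}\bigr)&\text{if }\kappa\ge L.\end{cases}$$

*(a) A deterministic algorithm finds an $\varepsilon$-approximation for every $(\kappa,L)$-instance with $O(\Lambda+\ln\ln(1/\varepsilon))$ queries. After each query it either performs $O(n)$ real operations or sets up and solves one $n\times n$ linear system.*

*(b) Every randomised algorithm which succeeds with probability at least $2/3$ on all $(\kappa,L)$-instances, of all sizes, makes $\Omega(\Lambda+\ln\ln(1/\varepsilon))$ queries in the worst case. This holds even for unit weights and acyclic dependence between the arguments.*

*All implied constants are absolute.*

For $\kappa=\infty$ the bound is $\Theta(L\log(1/\varepsilon))$, which iterating $\Phi_w$ attains. For fixed finite $\kappa$ it is $\Theta(\log L+\log\log(1/\varepsilon))$. The next proposition shows that kernels of finite order are plentiful.

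**Proposition 3.3.**

1. *A kernel of order $\kappa$ has every larger order.*
2. *For $p\ne0$ and $a_j\ge0$ not all zero, $(\sum_ja_jx_j^p)^{1/p}$ has order $\max\{1,|p|\}$. Weighted geometric means have order $1$.*
3. *If $\psi$ and $\varphi_1,\dots,\varphi_k$ are nonzero kernels of order $\kappa$, then so is $\psi(\varphi_1,\dots,\varphi_k)$.*

*Proof.* Condition (1) says that $\varphi(y)/\varphi(x)$ lies between the $P(x)$-weighted power means of the ratios $y_j/x_j$ with exponents $-\kappa$ and $\kappa$. Power means increase with the exponent, which gives item 1. In item 2, $\varphi(y)/\varphi(x)$ equals this power mean with exponent $p$, or with exponent $0$ for a geometric mean. For item 3 with finite $\kappa$, the chain rule gives $P_j=\sum_lP^\psi_lP^{\varphi_l}_j$, so we apply (1) first to $\psi$ and then to each $\varphi_l$. The case $\kappa=\infty$ is immediate. ∎

In particular, the order does not grow with the depth of a composition.

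## 4 Computing Acceptability Degrees from Initial Weights

We replace the constant $1$ in the $i$th denominator by a parameter $e^{t_i}$ and work with $u=\ln x$. For $t,u\in\mathbb R^n$ put
$$f_i(t,u)=\ln\bigl(e^{t_i}+\varphi_i(e^u)\bigr),\qquad T_t(u)=\ln w-f(t,u).$$
By monotonicity and homogeneity, $T_t$ reverses order and is nonexpansive in the max-norm. The map $T_0$ is $\Phi_w$ in logarithmic coordinates.

We first find a pair $(t,u)$ with $T_t(u)=u$, and then move $t$ to $0$ by Newton steps, as in short-step path-following methods [12]. At $t=0$ this is Newton's method, in logarithmic coordinates, for the map $x\mapsto(x_i(1+\varphi_i(x)))_i$ with which [3] solves the inverse problem.

### 4.1 A Starting Point

Fix $z\ge1$ and $0<D\le1$. Put $\ell=L/z^2$ and $T=T_{(\ln z)\mathbf 1}$. Theorem 2.3, applied to the weights $w/z$ and kernels $\varphi_i/z$, shows that $T$ has a fixed point $u^z$. Our first lemma is the estimate underlying [1, 3].

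**Lemma 4.1.** *After $\lceil(1+\ell)\ln(2/D)\rceil$ iterations of $T$ from $\ln(w/z)$, we have a point $u_0\le\ln(w/z)$ with $\|u_0-u^z\|\le D$.*

*Proof.* In the original coordinates, let $x$ be an iterate and $y$ the fixed point. Both are at most $w/z$, so $\varphi_i(x)$ and $\varphi_i(y)$ are at most $\ell z$. If $\pi x\le y$ and $\pi y\le x$ with $0\le\pi\le1$, then
$$\frac{z+\varphi_i(y)}{z+\varphi_i(x)}\ge\frac{z+\pi\varphi_i(x)}{z+\varphi_i(x)}\ge\frac{1+\pi\ell}{1+\ell},$$
and likewise with $x$ and $y$ exchanged. Thus each iteration multiplies $1-\pi$ by $\ell/(1+\ell)$. Starting from $\pi=0$, we end with $\pi\ge1-D/2\ge e^{-D}$. ∎

To turn $u_0$ into an exact fixed point of a nearby system, we use Halpern's iteration with the step sizes and analysis of Sabach and Shtern [13].

**Lemma 4.2.** *With $O(1+\ell)$ further queries we can find $t,u$ such that $T_t(u)=u$ and $\|t-(\ln z)\mathbf 1\|\le D$.*

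*Proof.* Put $\lambda_k=2/(k+2)$ and $u_k=\lambda_ku_0+(1-\lambda_k)Tu_{k-1}$. All $u_k$ and $Tu_k$ lie within $D$ of $u^z$ and are at most $\ln(w/z)$. Let $s_k=\|u_k-u_{k-1}\|$. From
$$u_{k+1}-u_k=(1-\lambda_{k+1})(Tu_k-Tu_{k-1})+(\lambda_k-\lambda_{k+1})(Tu_{k-1}-u_0)$$
we get $(k+2)(k+3)s_{k+1}\le(k+1)(k+2)s_k+4D$. Since $6s_1\le4D$, it follows that $s_k\le4D/(k+2)$. Hence
$$\|u_k-Tu_k\|\le2D\lambda_k+s_k\le\frac{8D}{k+2}.$$

Take $k=\lceil32(1+\ell)\rceil$, $u=u_k$, $x=e^u$ and $R=u-Tu$. Define $z_i=w_i/x_i-\varphi_i(x)$. Then
$$|z_i/z-1|=(1+\varphi_i(x)/z)\,|e^{-R_i}-1|\le2(1+\ell)\|R\|\le D/2 .$$
So $z_i>0$, and $t_i=\ln z_i$ has the required properties. ∎

### 4.2 Newton Steps

Assume now that $\kappa<\infty$. A standard Newton analysis would restrict the step size in terms of the norm of the inverse Jacobian, which can grow with $L$. We avoid this loss by measuring progress with invariant boxes.

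**Definition 4.3.** A point $u$ is *$\eta$-enclosed for $t$* if there is $g\in[0,\eta]^n$ such that $T_t$ maps the box $[u-g,u+g]$ into itself.

At a given pair $(t,u)$, write
$$R=u-T_t(u),\qquad q_i=\frac{\partial f_i}{\partial t_i},\qquad Q_{ij}=\frac{\partial f_i}{\partial u_j}.$$
One query determines these quantities. We have $q>0$, $Q\ge0$ and $q+Q\mathbf 1=\mathbf 1$. Therefore $N=(I-Q)^{-1}=\sum_{k\ge0}Q^k$ is nonnegative, $Nq=\mathbf 1$, and $I+Q$ is invertible.

A *Newton step with shift $\delta$* replaces $(t,u)$ by $(t+\delta,u+h)$, where
$$(I+Q)h=-R-q\delta+\rho.\tag{2}$$
Here $\rho$ is the error of the linear solver, so $\rho=0$ for an exact solve.

**Theorem 4.4.** *Let the kernels have order $\kappa<\infty$ and let $0<\eta\le1/(80\kappa)$. Suppose that $u$ is $\eta$-enclosed for $t$, that $\|\delta\|\le\eta$, and that $\|N|\rho|\|\le\kappa\eta^2$. Then $u+h$ is $40\kappa\eta^2$-enclosed for $t+\delta$.*

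The idea is that the linearisation error is bounded by a variance, and variances telescope under $N$. This telescoping is the total variance argument used for Markov decision processes [14]. A similar estimate is used for quadratic backward stochastic equations with small data [15].

*Proof.* By Proposition 3.3, $(z,x)\mapsto z+\varphi_i(x)$ has order $\kappa$. Multiplying $t,u,f,\ln w,\delta,h,\rho$ and $\eta$ by $\kappa$ leaves $q$ and $Q$ unchanged. After this rescaling we have $\eta\le1/80$ and $\|N|\rho|\|\le\eta^2$, and we must prove that $u+h$ is $40\eta^2$-enclosed. Condition (1) becomes
$$\exp\bigl(\pm(f(t+a,u+v)-f(t,u))\bigr)\le qe^{\pm a}+Qe^{\pm v}\qquad(a,v\in\mathbb R^n).\tag{3}$$

For each $i$, consider the random variable equal to $a_i$ with probability $q_i$ and to $v_j$ with probability $Q_{ij}$. The vector of means is $qa+Qv$, and we write $\operatorname{Var}(a,v)$ for the vector of variances. Centre the variables in (3), and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives
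$$|f(t+a,u+v)-f(t,u)-qa-Qv|\le\operatorname{Var}(a,v)\qquad\text{if }\|a\|,\|v\|\le\tfrac12.\tag{4}$$

*Step 1: the residual.* Let $g$ witness that $u$ is $\eta$-enclosed. The inequalities $T_t(u+g)\ge u-g$ and $T_t(u-g)\le u+g$ give
$$R\le g-\bigl(f(t,u+g)-f(t,u)\bigr),\qquad -R\le g+\bigl(f(t,u-g)-f(t,u)\bigr).$$
By (3), $e^{|R|}\le e^g(q+Qe^{-g})$. Hence
$$|R|\le e^g(q+Qe^{-g})-\mathbf 1=e^g\cdot(I-Q)(\mathbf 1-e^{-g}).$$
In particular $(I-Q)(\mathbf 1-e^{-g})\ge0$, so we may replace the factor $e^g$ by $e^\eta$. Applying $N$ gives $\|N|R|\|\le e^\eta-1$. Putting $r=|R|+|\rho|$ and $H=\eta+\|Nr\|$, we obtain
$$H\le2\eta+2\eta^2\le2.1\,\eta.$$

*Step 2: the variance of the step.* Let $\mu=q\delta+Qh$. By (2), $|h+\mu|\le r$, so $(I-Q)|h|\le\eta q+r$. Applying $N$ gives $\|h\|\le H$, and hence $\|\mu\|\le H$. Now
$$\operatorname{Var}(\delta,h)=q\delta^2-(I-Q)h^2+(h+\mu)(h-\mu)\le\eta^2q-(I-Q)h^2+2Hr .$$
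Applying $N$ again gives
$$\|N\operatorname{Var}(\delta,h)\|\le\eta^2+2H(H-\eta)\le2H^2.$$

*Step 3: the new box.* Put
$$b=|\rho|+2\operatorname{Var}(\delta,h),\qquad\gamma=Nb,\qquad g'=2\gamma-8\gamma^2.$$
Then $\gamma\ge0$ and $\|\gamma\|\le\eta^2+4H^2\le20\eta^2\le1/16$. So $g'\in[0,40\eta^2]^n$. Since $\gamma-Q\gamma=b$, we have
$$(I-Q)g'=2b+8\operatorname{Var}(0,\gamma)-8b(\gamma+Q\gamma)\ge b+8\operatorname{Var}(0,\gamma).$$
The function $y\mapsto2y-8y^2$ fixes $0$ and is $2$-Lipschitz on $[0,1/16]$. Thus $\operatorname{Var}(0,g')\le4\operatorname{Var}(0,\gamma)$, and
$$g'\ge Qg'+b+2\operatorname{Var}(0,g').\tag{5}$$

*Step 4: invariance.* We have $\|h\pm g'\|\le1/2$, so (2) and (4) give
$$T_{t+\delta}(u+h\pm g')-(u+h)=-\rho\mp Qg'+\theta_\pm,$$
where
$$|\theta_\pm|\le\operatorname{Var}(\delta,h\pm g')\le2\operatorname{Var}(\delta,h)+2\operatorname{Var}(0,g').$$
By (5), $|-\rho\mp Qg'+\theta_\pm|\le g'$. Both extreme corners of $[u+h-g',u+h+g']$ are therefore mapped into this box. As $T_{t+\delta}$ reverses order, so is the whole box. ∎

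### 4.3 The Algorithm

**Algorithm 1.**

1. If $\kappa\ge L/\varepsilon$, apply Lemma 4.1 with $z=1$ and $D=\varepsilon$, and return $e^{u_0}$.
2. Otherwise put $\ell=\min\{\kappa,L\}$, $z=\sqrt{L/\ell}$ and $D=\ell/\kappa$. Use Lemmas 4.1 and 4.2 to find $t^0,u$ with $T_{t^0}(u)=u$.
3. Take $K=\lceil80\kappa(\ln z+D)\rceil$ Newton steps, each with shift $-t^0/K$.
4. Take $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps with shift $0$, and return $e^u$.

*Proof of Theorem 3.2(a).* If line 1 applies, it returns an $\varepsilon$-approximation after $O(L\ln(1/\varepsilon))=O(\Lambda)$ queries.

Otherwise let $\eta_0=1/(80\kappa)$. The point found in line 2 is $\eta_0$-enclosed for $t^0$, with $g=0$. The shifts in line 3 have norm at most $\eta_0$, and $40\kappa\eta_0^2\le\eta_0$. By Theorem 4.4, $u$ stays $\eta_0$-enclosed throughout line 3, which ends with $t=0$.

After $j$ steps of line 4, the same theorem shows that $u$ is $\eta_j$-enclosed for $0$, where $\eta_j=2^{-2^j}/(40\kappa)$. The final value of $\eta_j$ is at most $\varepsilon$. A box invariant under $T_0$ contains $\ln x^*$, since orbits converge to that point by Theorem 2.3. So the output is an $\varepsilon$-approximation.

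The number of queries is
$$O\bigl(\ell\ln(2\kappa/\ell)+\kappa\ln(L/\ell)+\ln\ln(1/\varepsilon)\bigr).$$
Both for $\ell=\kappa$ and for $\ell=L$, this is $O(\Lambda+\ln\ln(1/\varepsilon))$. ∎

### 4.4 The H-categorizer and $L^p$ Semantics

We now count real operations, including $\exp$ and $\ln$, at unit cost. We use the solver of Ahmadinejad, Jambulapati, Saberi and Sidford [16, Theorems 2 and 5], which has the following guarantee. Let $C\ge0$ be an $n\times n$ matrix with $m$ nonzero entries and spectral radius below $1$. Let $M=I-C$, and let $K'$ bound the $1$- and $\infty$-operator norms of $M^{-1}$. In time $(m+n)^{1+o(1)}\log^{O(1)}(K'/\xi)$ one can construct and apply a randomised operator $Z$ which, with high probability, satisfies $\mathbb E\|b-MZ(b)\|_2\le\xi\|b\|_2$ for every $b$.

**Corollary 4.5.** *Let $1\le p<\infty$ and $\varphi_i(x)=(\sum_ja_{ij}x_j^p)^{1/p}$, where $(a_{ij})$ is a nonnegative matrix with $m$ nonzero entries. Let $L\ge1$ bound every $\varphi_i(w)$, and let $\varepsilon\le1/10$. Then an $\varepsilon$-approximation can be computed with an expected number of*
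$$p\,(m+n)^{1+o(1)}\log^{O(1)}(L/\varepsilon)$$
*real operations.*

*Proof.* Run Algorithm 1 with $\kappa=p$. It makes $O(p\ln(1+L)+\ln\ln(1/\varepsilon))$ queries. Each costs $O(m+n)$ operations, and $Q$ has at most $m$ nonzero entries. It remains to solve (2) accurately enough for Theorem 4.4.

At every Newton step, $t\ge-\mathbf 1$, and the current radius satisfies $\kappa\eta\ge\varepsilon/40$. Also $\|R\|\le\eta$, because $T_t(u)$ lies in the enclosing box. Hence $e^u\le e^2w$, so $q_i\ge1/(1+e^3L)\ge1/(22L)$. Since $Nq=\mathbf 1$, the row sums of $N$ are at most $22L$. It therefore suffices to achieve $\|\rho\|\le\varepsilon\eta/(880L)$ for the right-hand side $b=-R-q\delta$, which satisfies $\|b\|\le2\eta$.

Apply the solver to
$$\begin{pmatrix}I&-Q\\-Q&I\end{pmatrix}\begin{pmatrix}y\\y'\end{pmatrix}=\begin{pmatrix}b\\-b\end{pmatrix},$$
with $K'=44nL$ and with $\xi$ a small constant multiple of $\varepsilon/(L\sqrt n)$. The error of $h=(y-y')/2$ in (2) is half the difference of the two block errors. By Markov's inequality it is small enough with probability bounded below by a positive constant. We check this in $O(m+n)$ operations and repeat on failure. ∎

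For the weighted h-categorizer we have $p=1$, and we may take $L=\max\{1,\Delta\}\le n$. The cost is thus $(m+n)^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ on every graph with $m$ attacks. The card-based semantics has order $1$ and $L=1$, so $O(\log\log(1/\varepsilon))$ steps suffice. For the max-based semantics we take $\kappa=\infty$ and $L=1$, and Algorithm 1 is the usual iteration.

## 5 The Lower Bound

We hide a sequence of signs so that a query reveals few of them, in the tradition of Nemirovski and Yudin [17]. The difficulty is to do this with kernels that are monotonic, homogeneous and of a prescribed order. We store each sign in the relative size of two degrees. In Sections 5.1 and 5.2, $\kappa$ is finite, and boundaries are taken within $(0,\infty)^n$.

### 5.1 Locks

**Lemma 5.1.** *Let $\varphi'$ and $\varphi''$ be nonzero kernels of order $\kappa$ with equal values and gradients on the boundary of an open set $U\subseteq(0,\infty)^n$. The function $\varphi$ equal to $\varphi'$ on $U$ and to $\varphi''$ on the rest of $(0,\infty)^n$ defines a kernel of order $\kappa$.*

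*Proof.* The function $\varphi$ is positive and $C^1$, and $P(x)$ is everywhere a probability vector. Hence $\varphi$ is monotonic and homogeneous.

For $s=\pm\kappa$, put $\Psi(y)=\varphi(y^{1/s})^s$. The tangent plane of $\Psi$ at $y$ is $y'\mapsto\Psi(y)\sum_jP_j(y^{1/s})\,y'_j/y_j$. So (1) holds exactly when $\Psi$ is concave for both values of $s$.

Along any line, the derivative $\omega$ of $\Psi$ is continuous, and at each point it equals one of the two continuous nonincreasing derivatives obtained from $\varphi'$ and $\varphi''$. If these differ at a point $a$, then $\omega$ equals one of them near $a$. If they agree at $a$, both are at most $\omega(a)$ to the right of $a$. In either case $\omega\le\omega(a)$ on a right neighbourhood of $a$. A continuous function with this property at every point is nonincreasing, so $\Psi$ is concave. ∎

Our instances have unit weights, an argument $0$ with $\varphi_0=0$, and $k$ pairs of arguments $(i,+),(i,-)$.

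**Definition 5.2.** A *lock of length $k$ and order $\kappa$* has kernels $\psi_1^-=0$ and $\psi_1^+=cx_0$ with $0<c\le L$. For each $2\le i\le k$ it has an open set $V_i$ and three nonzero kernels $\psi_i^-,\psi_i^0,\psi_i^+$ of order $\kappa$, each at most $L$ at $\mathbf 1$. We require the following.

1. The set $V_i$ and these three kernels depend only on $x_0$ and the pairs $j<i$. They are unchanged when the two coordinates of any pair are exchanged.
2. On $V_i$ we have $x_{j+}\ne x_{j-}$ for all $j<i$. On $\partial V_i$ the three kernels have equal values and gradients.
3. The point $\bar x$ defined recursively by $\bar x_0=1$ and $\bar x_{i\pm}=1/(1+\psi_i^\mp(\bar x))$ lies in every $V_i$, and all its *gaps* $d_i=\ln(\bar x_{i+}/\bar x_{i-})$ are positive.

**Lemma 5.3.** *If there is a lock of length $k$ and order $\kappa$ with $d_k>2\varepsilon$, then any algorithm as in Theorem 3.2(b) needs more than $k/8$ queries.*

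*Proof.* Let $\sigma\in\{+,-\}^k$. Say that $x$ *agrees* with $\sigma_j$ if $\sigma_j(x_{j+}-x_{j-})>0$. Let $U_i^\sigma$ be the set of points of $V_i$ which agree with $\sigma_1,\dots,\sigma_{i-1}$. By condition 2, $\partial U_i^\sigma\subseteq\partial V_i$. For $\tau\in\{+,-\}$ put $\varphi_{1\tau}=\psi_1^{-\tau\sigma_1}$, and for $i\ge2$ put
$$\varphi_{i\tau}=\begin{cases}\psi_i^{-\tau\sigma_i}&\text{on }U_i^\sigma,\\ \psi_i^0&\text{elsewhere.}\end{cases}$$
By Lemma 5.1 this is an acyclic $(\kappa,L)$-instance. By induction on $i$, its fixed point is $\bar x$ with the pair $i$ exchanged whenever $\sigma_i=-$. Since $d_k>2\varepsilon$, every $\varepsilon$-approximation agrees with $\sigma_k$.

Choose $\sigma$ uniformly at random and fix the random choices of the algorithm. When it queries $x$, reveal the hidden signs in order, stopping at the first newly revealed $\sigma_j$ with which $x$ does not agree, or when none remain. The revealed signs determine the answer. Indeed, the kernels of a pair $i\le j$ depend only on $\sigma_1,\dots,\sigma_j$, and those of a pair $i>j$ have the value and gradient of $\psi_i^0$ at $x$. The unrevealed signs therefore remain uniform and independent.

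Each newly revealed sign stops the process with probability at least $1/2$, so a query reveals at most two signs in expectation. After at most $k/8$ queries, Markov's inequality shows that $\sigma_k$ has been revealed with probability at most $1/4$. The success probability is then at most $\frac14+\frac34\cdot\frac12<\frac23$. ∎

### 5.2 Two Constructions

The first construction accounts for the term $\Lambda$. Put
$$G(d)=\ln\frac{1+L}{1+Le^{-d}}=d-\ln\Bigl(1+\frac{e^d-1}{1+L}\Bigr).$$

**Proposition 5.4.** *Let $D_1,\dots,D_k>0$ satisfy $D_1\le\ln(1+L)$ and $D_i\le G(D_{i-1})-5/\kappa$ for $i\ge2$. Then there is a lock of length $k$ and order $\kappa$ with $d_i\ge D_i$ for all $i$.*

*Proof.* Write $M_p(a,b)=((a^p+b^p)/2)^{1/p}$ and $M_0(a,b)=\sqrt{ab}$. Take $\psi_1^+=Lx_0$, so that $d_1=\ln(1+L)$.

Suppose that the pairs $j<i$ have been constructed, and let $\nu_j=\sqrt{\bar x_{j+}\bar x_{j-}}$. Define
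$$A(x)=\Bigl(\sum_{j<i}\bigl(M_\kappa(x_{j+},x_{j-})/\nu_j\bigr)^{-\kappa}\Bigr)^{-1/\kappa},\qquad B(x)=\Bigl(\sum_{j<i}\bigl(M_{-\kappa}(x_{j+},x_{j-})/\nu_j\bigr)^{\kappa}\Bigr)^{1/\kappa}.$$
Let $V_i=\{A>B\}$ and $c_i=L/M_\kappa(A(\bar x),B(\bar x))$. For $\chi\in\{-1,0,1\}$ put
$$\psi_i^\chi=\Bigl(\bigl(c_iM_{\chi\kappa}(A,B)\bigr)^{-\kappa}+(Lx_0)^{-\kappa}\Bigr)^{-1/\kappa}.$$
These kernels have order $\kappa$ by Proposition 3.3, are at most $Lx_0$, and satisfy condition 1.

If $x_{j+}=x_{j-}$ for some $j<i$, then $A(x)\le x_{j+}/\nu_j\le B(x)$, so $x\notin V_i$. On $\partial V_i$ we have $A=B$, and the three means have equal values and gradients at equal arguments. This proves condition 2.

Write $D=D_{i-1}$. Since $G(d)\le d$, consecutive terms $D_j$ decrease by at least $5/\kappa$, and $\kappa D\ge5$. Thus, at $\bar x$,
$$A^{-\kappa}=B^\kappa=\sum_{j<i}\frac1{\cosh(\kappa d_j/2)}\le2\sum_{j<i}e^{-\kappa D_j/2}\le4e^{-\kappa D/2}<1.$$
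So $\bar x\in V_i$. At this point $AB=1$, so $M_{-\kappa}(A,B)=1/M_\kappa(A,B)$. Moreover $M_\kappa(A,B)^\kappa\ge A^\kappa/2\ge e^{\kappa D/2}/8$. It follows that
$$\psi_i^+(\bar x)=2^{-1/\kappa}L,\qquad\psi_i^-(\bar x)\le64^{1/\kappa}Le^{-D}.$$
Hence $d_i\ge G(D)-(\ln128)/\kappa\ge D_i$, which also gives condition 3. ∎

The second construction accounts for the term $\ln\ln(1/\varepsilon)$.

**Proposition 5.5.** *For every $k$ and every $L\ge1$ there is a lock of length $k$ and order $1$ with $d_1=\ln2$ and $d_k\ge2^{-6^k}$.*

*Proof.* Take $\psi_1^+=x_0$. For $i\ge2$ put $\alpha=1/(2i-2)$ and
$$S=\prod_{j<i}(x_{j+}^\alpha+x_{j-}^\alpha)^2,\qquad E=\prod_{j<i}(x_{j+}^\alpha-x_{j-}^\alpha)^2,\qquad\psi_i^\chi=\frac{S+\chi E}{2\cdot4^{i-1}}.$$
Let $V_i=\{E>0\}$. The expansions of $S$ and $E$ have the same coefficients up to sign, and each monomial is a weighted geometric mean. So each $\psi_i^\chi$ is a nonzero, nonnegative combination of geometric means and has order $1$. It is at most $1$ on the unit cube. Condition 1 is clear. Condition 2 holds because the smooth nonnegative function $E$ has zero gradient wherever it vanishes.

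Let $v_i=\bar x_{i+}-\bar x_{i-}$, so that $v_1=1/2$. The derivative of $x^\alpha$ on $(0,1]$ is at least $\alpha$. Therefore
$$v_i\ge4^{-i}E(\bar x)\ge4^{-i}\prod_{j<i}\Bigl(\frac{v_j}{2i}\Bigr)^2\ge(4i)^{-2i}\prod_{j<i}v_j^2 .$$
This gives condition 3 by induction. For $i\ge2$ we have $2i\log_2(4i)\le\frac35\,6^i$ and $2\sum_{j<i}6^j\le\frac25\,6^i$. So induction also gives $v_i\ge2^{-6^i}$. Finally, $d_i\ge v_i$ because $\bar x\le\mathbf 1$. ∎

### 5.3 Proof of Theorem 3.2(b)

A lock of some order is also a lock of every larger order. Take the largest $k$ with $2^{-6^k}>2\varepsilon$, or $k=1$ if there is none. Proposition 5.5 and Lemma 5.3 then give the bound $\Omega(\ln\ln(1/\varepsilon))$. It remains to find a lock of length $\Omega(\Lambda)$ and finite order at most $\kappa$, with last gap above $2\varepsilon$.

*The case $\kappa\le L$.* Put
$$D_1=\ln(1+L/\kappa),\qquad D_i=D_1-6(i-1)/\kappa,\qquad k=1+\lfloor\kappa D_1/12\rfloor.$$
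For $0\le d\le D_1$ we have $G(d)\ge d-(e^d-1)/L\ge d-1/\kappa$. So Proposition 5.4 applies. We have $D_k\ge D_1/2\ge(\ln2)/2>2\varepsilon$ and $k\ge\Lambda/12$.

*The case $\kappa\ge L$.* Let $r=\min\{\kappa/L,1/\varepsilon\}$. If $r\le10^4$, the previous case with order $L$ gives length $\Omega(L)=\Omega(\Lambda)$.

Otherwise we use the finite order $rL\le\kappa$. Put $D_i=(L/(L+3))^{i-1}\ln2$, and let $k$ be maximal with $D_k\ge60/r$. Then $D_k>2\varepsilon$. On $[0,\ln2]$ we have $G'(d)=L/(L+e^d)\ge L/(L+2)$, and $G(0)=0$. So for $2\le i\le k$,
$$G(D_{i-1})-D_i\ge\frac{L\,D_{i-1}}{(L+2)(L+3)}\ge\frac{D_{i-1}}{12L}\ge\frac5{rL}.$$
Thus Proposition 5.4 applies. By the maximality of $k$,
$$k\ln(1+3/L)>\ln\frac{r\ln2}{60}\ge\tfrac12\ln r.$$
Hence $k\ge(L/6)\ln r=\Omega(\Lambda)$, and Lemma 5.3 completes the proof. ∎

## 6 Conclusions and Future Work

We have given the fixed point theorem of [3] a quantitative form which is tight in the attack strength, the accuracy and the order of the kernels. For the full class of kernels, no method improves on the natural iteration by more than a constant factor uniformly in the number of arguments. For each fixed finite order, Newton continuation improves exponentially on that bound, and it evaluates the weighted h-categorizer in almost linear time in real arithmetic.

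Three questions remain. First, our hard instances grow with the parameters, so the complexity for a fixed number of arguments is not settled here. Second, the lower bound concerns kernels accessed through queries, and faster methods may exist for explicit kernels such as maxima with large attack strengths. Finally, we have not analysed rounding errors or optimised constants, and adaptive shifts may shorten Algorithm 1 considerably in practice.
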